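# Exponential error growth in the recursive eigenspace computation of the canonical polyadic decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized eigenspace decomposition (GESD) of Evert, Vandecappelle and De Lathauwer splits a tensor recursively, and only across eigenvalue gaps that exceed a threshold $\tau$. We show that this safeguard does not prevent exponential error growth. All results are for real tensors, in exact arithmetic, and to first order in the noise.

For each $\tau\le 0.2$ and all large $R$, we construct an $R\times R\times R$ tensor of rank $R$ whose factor matrices have condition number at most $10$. On this tensor, GESD with its default pencils amplifies noise by at least $(\frac34+\frac1{4\tau})^R$, which is $2^R$ at the default threshold. For each fixed $\tau$ and all large even $R$, we also construct an $R\times R\times3$ tensor on which the amplification is $2^{\Omega(R)}$ for every choice of pencils, provided they stay away from singular pencils as the noise vanishes. On both families, the classical method with one random pencil has polynomial amplification. The growth is caused by the orthogonal compression between splits, and a two-sided compression removes it from the computed joint eigenvectors.

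## 1. Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a shortest sum of rank one terms. When two factor matrices are invertible and the third has no parallel columns, the CPD can be read off from the generalized eigenvalue decomposition (GEVD) of a generic subpencil [10]. Beltrán, Breiding and Vannieuwenhoven [2] proved that this is unstable when the projection to a pencil is fixed in advance, since that pencil can be far worse conditioned than the tensor.

Evert, Vandecappelle and De Lathauwer [5] responded with GESD. It separates only eigenvalue clusters whose chordal distance exceeds a threshold $\tau$, by default $0.2$. It then compresses each part by a multilinear singular value decomposition (MLSVD) and continues with new pencils. They report that GESD is typically much more accurate than GEVD. Building on [4], they also bound the noise under which one split remains meaningful. They point out that this bound covers only the first step [5, Section 5], and they leave the best splitting strategy open [5, Section 4].

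This article shows that no bound polynomial in the rank and the conditioning of the factors can hold for the whole recursion.

- **Default pencils.** For $\tau\le0.2$, the first order error can grow by a factor larger than $1/(4\tau)$ at each of $R-O_\tau(1)$ consecutive splits. This happens although the factor matrices are well conditioned and the first pencil tried is accepted each time. White noise triggers the growth (Theorem 3.1).
- **Arbitrary pencils.** For any fixed threshold, there are tensors with three slices on which even an oracle choosing the pencils suffers exponential growth, as long as its pencils stay away from singular ones (Theorem 4.1). The threshold itself forces the terms to be removed in a bad order.

For comparison, GEVD with a random pencil has, with high probability, error polynomial in the dimension, the condition numbers of the first two factors, and the inverse of the smallest angle between columns of the third ([6], [3, Theorem 2.3]). These quantities are polynomial in $R$ in both our families, and all columns have norm of order one. Thus GESD can be exponentially less accurate than randomized GEVD.

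The mechanism differs from that of [2]: in our first family each individual split loses only a polynomial factor. The closest analogue is Wilkinson's example of exponential growth under partial pivoting [13]. Error accumulation has been studied for other deflation schemes. It can be controlled for orthogonal tensors [1], while [11] gives upper bounds that grow exponentially for Hotelling's deflation. Deflation with several random matrix combinations is used in [7]. We know of no earlier error analysis of the full GESD recursion.

### 1.1. Notation and definitions

We regard a real tensor as a trilinear form. Throughout, $\mathcal T=[\![A,B,C]\!]\in\mathbb R^{R\times R\times K}$ means
$$\mathcal T(u,z,w)=\sum_{r=1}^R\langle a_r,u\rangle\langle b_r,z\rangle\langle c_r,w\rangle ,$$
where $A,B$ are invertible and $2\le K\le R$. The columns of $A^{-T}$ and $B^{-T}$ are $a_r^*$ and $b_r^*$. The $b_r^*$ are the **joint generalized eigenvectors** of $\mathcal T$. Unmarked norms are Euclidean or spectral, $\kappa$ is the spectral condition number, and $\mathrm{Id}$ is the identity matrix. The **chordal distance** $\chi$ between two lines is the sine of their angle, and $\theta=\arcsin\tau$.

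The input is $\mathcal Y=\mathcal T+\varepsilon\mathcal N$. For a computed first factor $\hat A$ we set
$$\mathrm{err}=\max_j\min_k\ \mathrm{dist}(a_j,\mathrm{span}\,\hat a_k).$$
This is a lower bound for $\|A-\hat A\|_F$ under every permutation and scaling of the columns of $\hat A$. Limits $\varepsilon\downarrow0$ are always taken with $\mathcal T$ and $\mathcal N$ fixed.

### 1.2. The GESD algorithm

We restate [5, Algorithms 1 and 2] in terms of subspaces. A **node** of size $m$ is a triple $(\mathfrak U,\mathfrak Z,\mathfrak W)$ of subspaces of dimensions $m$, $m$ and $\min(m,K)$. Its core tensor is the restriction of $\mathcal Y$ to these subspaces. The root is $(\mathbb R^R,\mathbb R^R,\mathbb R^K)$.

A plane $\mathfrak P\subset\mathfrak W$ gives an $m\times m$ pencil, the restriction of $\mathcal Y$ to $\mathfrak U\times\mathfrak Z\times\mathfrak P$. The pencil is **$\sigma$-regular** if, for some unit $w\in\mathfrak P$, the matrix $\mathcal Y(\cdot,\cdot,w)$ has smallest singular value at least $\sigma$. It is **regular** if this holds for some $\sigma>0$.

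The real generalized eigenvalues of a regular pencil are lines in $\mathfrak P$. Join two eigenvalues if they are conjugate or have chordal distance at most $\tau$, and call the connected components **clusters**. For real eigenvalues this amounts to cutting the circle of lines at the empty arcs longer than $\theta$. The plane is **admissible** if its pencil is regular and has at least two clusters.

GESD chooses an admissible plane and creates one child $(\mathfrak U',\mathfrak Z',\mathfrak W')$ for each cluster:

- $\mathfrak Z'\subset\mathfrak Z$ is the generalized eigenspace of the cluster.
- $\mathfrak U'$ and $\mathfrak W'$ are the dominant mode-1 and mode-3 singular subspaces, of the required dimensions, of $\mathcal Y$ restricted to $\mathfrak U\times\mathfrak Z'\times\mathfrak W$.

The **default plane** of a node is spanned by its two leading mode-3 singular vectors. It gives the first two slices of the MLSVD core. A **run** continues until all nodes have size one, and their spaces $\mathfrak U$ are the lines $\mathrm{span}\,\hat a_k$.

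A node of size two has only one plane. We allow it to be split whenever its eigenvalues are real and distinct. This convention lets runs terminate, and our growth estimates do not use it.

### 1.3. Guide to the reader

Section 2 derives the first order error of GESD. Sections 3 and 4 give the two constructions. Section 5 proves an upper bound and shows how to avoid the growth.

## 2. Error propagation in GESD

A **branch** is a sequence of nodes $(\mathfrak U_s,\mathfrak Z_s,\mathfrak W_s)$, $0\le s\le d$, which starts at the root and passes from node $s$ to one of its children using a plane $\mathfrak P_s$. A **convergent branch** consists of one branch for each $\varepsilon$ in a sequence tending to zero. We require that the dimensions are fixed, that all subspaces and planes converge, and that the limit pencils are regular. If a node of size two is split, its limit eigenvalues must be distinct. Let $P_s$ be the orthogonal projector onto $\lim\mathfrak P_s$.

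**Lemma 2.1.** *A convergent branch determines index sets $\{1,\dots,R\}=I_0\supset\dots\supset I_d$ such that*
$$\mathfrak U_s\to\mathrm{span}\{a_r\}_{r\in I_s},\qquad \mathfrak Z_s\to\mathrm{span}\{b^*_r\}_{r\in I_s},\qquad \lim\mathfrak W_s\supset\{c_r\}_{r\in I_s}.$$
*The limit eigenvalues at step $s$ are the lines through the nonzero vectors $P_sc_r$, $r\in I_s$. If $|I_s|\ge3$, those indexed by $I_{s+1}$ have chordal distance at least $\tau$ from the others.*

*Proof.* Use induction on $s$. The limit pencil is diagonal in suitable bases, with diagonal entries $P_sc_r$. The eigenvalues of a regular pencil are continuous, as are the left and right deflating subspaces of an isolated group of eigenvalues [12, Chapter VI]. This gives $I_{s+1}$, the gap, and the limit of $\mathfrak Z_{s+1}$.

The limiting mode-1 and mode-3 unfoldings have column spaces $\mathrm{span}\{a_r\}_{r\in I_{s+1}}$ and $\mathrm{span}\{c_r\}_{r\in I_{s+1}}$. The first has dimension $\dim\mathfrak U_{s+1}$ and the second has dimension at most $\dim\mathfrak W_{s+1}$. The remaining claims follow. ∎

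The **separation** of step $s$ is the minimum of
$$\min(\|P_sc_i\|,\|P_sc_j\|)\,\chi(P_sc_i,P_sc_j)$$
over $i\in I_s\setminus I_{s+1}$ and $j\in I_{s+1}$.

### 2.1. Errors in the eigenspaces

Fix a convergent branch and an index $j\in I_d$. Let $w_s$ be a unit vector in $\lim\mathfrak P_s$ orthogonal to $c_j$. For $i\in I_s\setminus I_{s+1}$, the number $|\langle w_s,c_i\rangle|$ is at least the separation, so it is nonzero. For such $i$, define
$$\ell_i\in\mathrm{span}\{a_r\}_{r\in I_s}\quad\text{by}\quad\langle\ell_i,a_r\rangle=\delta_{ir}\quad(r\in I_s).$$

**Lemma 2.2.** *Let $z\in\mathfrak Z_d$ satisfy $\langle b_r,z\rangle=\delta_{jr}$ for $r\in I_d$. Then $\langle b_i,z\rangle=\varepsilon x_i+o(\varepsilon)$ for $i\notin I_d$, where*
$$\langle w_s,c_i\rangle\,x_i=-\mathcal N(\ell_i,b_j^*,w_s)-\sum_{r\notin I_s}\langle\ell_i,a_r\rangle\langle w_s,c_r\rangle\,x_r\qquad(i\in I_s\setminus I_{s+1}).\tag{2.1}$$

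*Proof.* Choose unit vectors $\tilde w_s\in\mathfrak P_s$ orthogonal to $c_j$ with $\tilde w_s\to w_s$. The vectors $\ell\in\mathfrak U_s$ satisfying $\mathcal Y(\ell,\mathfrak Z_{s+1},\mathfrak P_s)=0$ form the orthogonal complement of a left deflating subspace. This complement converges to $\mathrm{span}\{\ell_i:i\in I_s\setminus I_{s+1}\}$, so it contains vectors $\tilde\ell_i\to\ell_i$.

Since $z\in\mathfrak Z_{s+1}$, we have $\mathcal Y(\tilde\ell_i,z,\tilde w_s)=0$. The terms with $r\in I_d$ vanish, leaving
$$\sum_{r\notin I_d}\langle\tilde\ell_i,a_r\rangle\langle\tilde w_s,c_r\rangle\,\langle b_r,z\rangle=-\varepsilon\,\mathcal N(\tilde\ell_i,z,\tilde w_s).$$
This is a square linear system for the numbers $\langle b_r,z\rangle$, $r\notin I_d$. Order the indices by the step at which they leave. The matrix then converges to a triangular matrix with nonzero diagonal entries $\langle w_s,c_i\rangle$. Divide by $\varepsilon$ and use $z\to b_j^*$. ∎

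The sum in (2.1) describes how terms that were already removed act as new noise.

### 2.2. Errors in the computed factor

**Lemma 2.3.** *Let $B=\mathrm{Id}$, and let $\ell$ be a unit vector in $\lim\mathfrak U_{d-1}$ orthogonal to $\lim\mathfrak U_d$. However the runs containing the branch are completed,*
$$\liminf\frac{\mathrm{err}}{\varepsilon}\ \ge\ \frac1{\|c_j\|^2}\Big|\mathcal N(\ell,e_j,c_j)+\sum_{r\notin I_d}\langle\ell,a_r\rangle\langle c_r,c_j\rangle x_r\Big|.\tag{2.2}$$

*Proof.* Let $M:\mathfrak U_{d-1}\to\mathfrak Z_d\otimes\mathfrak W_{d-1}$ be the map $u\mapsto\mathcal Y(u,\cdot,\cdot)$. Its dominant singular subspace of dimension $|I_d|$ is $\mathfrak U_d$. Choose unit vectors $\tilde\ell\in\mathfrak U_{d-1}$ orthogonal to $\mathfrak U_d$ with $\tilde\ell\to\ell$. Choose convergent $\tilde u\in\mathfrak U_d$ with $\langle\tilde u,a_r\rangle\to\delta_{jr}$ for $r\in I_d$. Then $M\tilde\ell\perp M\tilde u$.

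Apply Lemma 2.2 to every index of $I_d$. It shows that the coordinates outside $I_d$ are $O(\varepsilon)$ on the unit ball of $\mathfrak Z_d$. So $M$ is within $O(\varepsilon)$ of a map of rank at most $|I_d|$, and $\|M\tilde\ell\|=O(\varepsilon)$.

Let $\tilde c$ be the projection of $c_j$ onto $\mathfrak W_{d-1}$. Then $\tilde c\to c_j$ and $M\tilde u=z\otimes\tilde c+o(1)$. Orthogonality therefore gives $\mathcal Y(\tilde\ell,z,\tilde c)=o(\varepsilon)$. Expanding this expression shows that $|\langle\tilde\ell,a_j\rangle|/\varepsilon$ converges to the right side of (2.2).

Every output line descending from node $d$ lies in $\mathfrak U_d$, so its distance from $a_j$ is at least $|\langle\tilde\ell,a_j\rangle|$. Every other output line descends from a sibling of a node on the branch. By Lemma 2.1, its limit points lie in $\mathrm{span}\{a_r\}_{r\ne j}$, so its distance from $a_j$ stays bounded below. ∎

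### 2.3. Chains

Both constructions use $B=\mathrm{Id}$ and the following first factor. Choose distinct indices $i_1,\dots,i_n$, called **links**, and a further index $j$. Put $\alpha=4/5$ and
$$a_{i_t}=e_{i_t}+\alpha e_{i_{t-1}}\quad(2\le t\le n),\qquad a_r=\sqrt{1+\alpha^2}\,e_r\quad\text{for all other }r.\tag{2.3}$$
All columns have the same norm. Moreover $\sigma_{\min}(A)\ge1-\alpha$ and $\|A\|^2\le\|A\|_1\|A\|_\infty<4$, so $\kappa(A)<10$. We use the unit noise tensor
$$\mathcal N=e_{i_n}\otimes e_j\otimes c_{i_n}/\|c_{i_n}\|.\tag{2.4}$$

**Proposition 2.4.** *Assume (2.3) and (2.4), and let $2\le k<n$. Suppose that along a convergent branch the links $i_n,\dots,i_k$ leave in this order and at different steps, with $i_k$ leaving at the last step. Suppose that $j,i_1,\dots,i_{k-1}\in I_d$. Let $w^{(t)}$ be the vector $w_s$ of the step at which $i_t$ leaves. If*
$$\rho_t:=\frac{\langle w^{(t)},c_{i_{t+1}}\rangle}{\langle w^{(t)},c_{i_t}\rangle}\ge\rho\ge\frac53\quad(k\le t<n),\qquad 0\le\langle c_{i_{k+1}},c_j\rangle\le\tfrac54\langle c_{i_k},c_j\rangle,$$
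*then*
$$\liminf\frac{\mathrm{err}}\varepsilon\ge\frac{\langle c_{i_k},c_j\rangle}{4\|c_j\|^2\|c_{i_n}\|}\,(\alpha\rho)^{n-k}.$$

*Proof.* When $i_t$ leaves, it is the last link present, so $\ell_{i_t}=e_{i_t}$. Equation (2.1) gives
$$x_{i_n}=-1/\|c_{i_n}\|,\qquad x_{i_t}=-\alpha\rho_t\,x_{i_{t+1}}\quad(k\le t<n).$$
Take $\ell=e_{i_k}$ in (2.2). The absolute value there equals
$$\alpha|x_{i_{k+1}}|\,\big|\rho_k\langle c_{i_k},c_j\rangle-\langle c_{i_{k+1}},c_j\rangle\big|.$$
The claim follows from $\rho_k-\frac54\ge\rho/4$. ∎

If one vector $w$ were used throughout, the product of the $\rho_t$ would telescope. The growth below comes from changing the pencil at every step.

## 3. Exponential growth with the default choice of slices

**Theorem 3.1.** *Let $0<\tau\le1/5$ and $\Gamma=\frac34+\frac1{4\tau}$. For all sufficiently large $R$ there is a tensor $\mathcal T=[\![A,\mathrm{Id},C]\!]\in\mathbb R^{R\times R\times R}$ with $\kappa(A),\kappa(C)\le10$ for which GESD, with threshold $\tau$ and default planes, behaves as follows on $\mathcal T+\varepsilon\mathcal N$.*

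1. *For every $\mathcal N$ and all small $\varepsilon$, the first $R-O_\tau(1)$ default planes are admissible. Each splits off one term, with separation at least $c_\tau/\sqrt R$ for a constant $c_\tau>0$.*
2. *For some $\mathcal N$ with $\|\mathcal N\|_F=1$, we have $\liminf\mathrm{err}/\varepsilon\ge\Gamma^R$.*
3. *If $\mathcal N$ has independent standard normal entries and $0<t<1$, then $\liminf\mathrm{err}/\varepsilon\ge t\,\Gamma^R$ with probability at least $1-t$.*

*Parts 2 and 3 hold however the run is completed after the splits in part 1.*

The separation has the best possible order at nodes of size proportional to $R$, because $\sum_r\|Pc_r\|^2\le2\|C\|^2$ for every rank two orthogonal projector $P$.

The construction has three kinds of terms. Two **hubs** nearly determine the default plane. The links have small projections onto it, so a slight tilt of the plane is enough to make the last link an outlier. A bounded number of **fillers** hold all other eigenvalues in one cluster.

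### 3.1. The construction

Label the links $1,\dots,n$. Choose $J=O(1/\tau)$ filler vectors $y_r\in\mathbb R^2$ of length $\sqrt2$, with directions running from $\pi/4$ to $\pi$ in equal steps smaller than $\theta$. Let $j$ be the filler with $y_j=(1,1)$. Thus $R=n+J+2$.

Put $q=3\tau\le3/5$. Let $Q$ be the block diagonal matrix which is the identity on the fillers and has entries $(-q)^{|r-s|}$ on the links. The second block is a Kac–Murdock–Szegő matrix [8]. Each of its leading submatrices of size at least two has inverse
$$(1-q^2)^{-1}\,\mathrm{tridiag}(q,1+q^2,q),$$
with $1+q^2$ replaced by $1$ at the two ends of the diagonal. Hence, if $S$ consists of the fillers and the links $1,\dots,m$ with $m\ge2$, the principal submatrix $Q_S$ is positive definite and
$$\|Q_S\|_\infty,\ \|Q_S^{-1}\|_\infty\le\frac{1+q}{1-q}\le4.\tag{3.1}$$
Set $g_r=\sum_{s=1}^\infty(-q)^{|r-s|}$. Summing the tail of this series gives
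$$g_r=\sum_{s=1}^{m-1}(-q)^{|r-s|}+\frac{(-q)^{m-r}}{1+q}\qquad(1\le r\le m).\tag{3.2}$$

We choose $\mu>0$ small depending on $\tau$, and then $\delta>0$ small depending on $\tau$ and $\mu$. Let $\eta=\delta/\sqrt R$ and $L=(\mathrm{Id}-\mu Q)^{1/2}$. In $\mathbb R^2\oplus\mathbb R^{R-2}$, the hub columns of $C$ are $(9,0,0)$ and $(0,1,0)$. The other columns are
$$c_r=(\eta f_r,\ Le_r),\qquad f_r=\begin{cases}(\tfrac{80}{81}y_{r1},\ \mu y_{r2})&\text{for a filler},\\[2pt](\tfrac{80}{81},\ \mu g_r)&\text{for a link}.\end{cases}$$
Then $C=\mathrm{diag}(9,1,L)+O(\delta)$ in norm, so $\kappa(C)\le10$. The matrix $A$ is given by (2.3).

In the next lemma, $o(1)$ refers to $\delta\to0$ with $\tau,\mu$ fixed. All error terms are uniform in $r$, $m$ and $n$.

**Lemma 3.2.** *Let $I$ consist of the hubs, the fillers and the links $1,\dots,m$, where $2\le m\le n$. The two largest eigenvalues of $G=\sum_{r\in I}c_rc_r^T$ are simple. For suitable corresponding unit eigenvectors $v_1,v_2$, put $p_r=(\langle v_1,c_r\rangle,\langle v_2,c_r\rangle)$. Up to errors $O(\mu)+o(1)$, the hubs have $p_r=(9,0)$ and $p_r=(0,1)$, and*
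$$\frac{p_r}{\eta}=\begin{cases}y_r&\text{for a filler},\\(1,1)&\text{for a link }r<m,\\(1,\frac1{1+q})&\text{for the link }m,\\(\frac{80}{81},0)&\text{for the link }m+1,\text{ if }m<n.\end{cases}$$

*Proof.* Let $S$ be $I$ without the hubs, and let $L_S$ consist of the columns of $L$ indexed by $S$. Then
$$G=\mathrm{diag}(81,1,L_SL_S^T)+O(\delta),\qquad\|L_SL_S^T\|=\|\mathrm{Id}-\mu Q_S\|\le1-\mu/4.$$
So the two largest eigenvalues are simple, with $\lambda_1=81+o(1)$ and $\lambda_2=1+o(1)$. We may take $v_k=(u_k,t_k)$ with $u_k=e_k+o(1)$ in $\mathbb R^2$. This settles the hubs.

The last $R-2$ coordinates of $Gv_k=\lambda_kv_k$ read $\lambda_kt_k=\sum_{s\in S}p_{sk}Le_s$. For every filler or link $r$, whether or not it is in $S$, it follows that
$$p_{rk}=\eta\langle f_r,u_k\rangle+\lambda_k^{-1}\sum_{s\in S}(\delta_{rs}-\mu Q_{rs})\,p_{sk}.\tag{3.3}$$
The equations with $r\in S$ form a linear system with matrix $(1-\lambda_k^{-1})\mathrm{Id}+\mu\lambda_k^{-1}Q_S$. We solve it in the maximum norm, using (3.1).

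For $k=1$, the matrix is $\frac{80}{81}\mathrm{Id}+O(\mu)+o(1)$. This gives the first coordinates.

For $k=2$, the matrix is $\mu Q_S+o(1)$. The right side, divided by $\eta$, has entries $\mu y_{r2}+o(1)$ and $\mu g_r+o(1)$. Identity (3.2) gives the second coordinates.

Finally, (3.3) with $r=m+1$ gives $p_{m+1}/\eta=f_{m+1}+O(\mu)+o(1)$. ∎

### 3.2. Proof of Theorem 3.1

Since $B=\mathrm{Id}$ and the columns of $A$ have equal norms, the mode-3 Gram matrix of the noiseless node with index set $I$ is $(1+\alpha^2)G$. Its default plane is therefore $\mathrm{span}(v_1,v_2)$, and its eigenvalues are the lines through the $p_r$, $r\in I$.

First ignore the errors in Lemma 3.2. The hubs, fillers and links $r<m$ have directions in $[\pi/4,\pi]$, with consecutive gaps smaller than $\theta$. The link $m$ lies outside this arc. Its chordal distances from the two ends are
$$\frac q{\sqrt{2(1+(1+q)^2)}}>1.1\,\tau\qquad\text{and}\qquad\frac1{\sqrt{1+(1+q)^2}}>\frac12.$$
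These inequalities are strict, so for small $\mu$ and $\delta$ there are exactly two clusters, $\{m\}$ and $I\setminus\{m\}$. Also $\|p_r\|\ge\eta$ for $r\in I$, so the separation is at least $\tau\eta$.

The default plane and the clusters are stable under small perturbations. By induction, the steps $m=n,\dots,2$ form a convergent branch whose limit does not depend on $\mathcal N$. This proves part 1.

In the basis $v_1,v_2$, the vector $w^{(m)}$ is close to $\pm(1,-1)/\sqrt2$. So $\rho_m$ can be made uniformly as close as we wish to
$$\frac{80/81}{1-1/(1+q)}=\frac{80}{81}\Big(1+\frac1{3\tau}\Big).$$
We may therefore take $\rho=0.975\,(1+\frac1{3\tau})\ge2.6$, for which $\alpha\rho=1.04\,\Gamma$. For each link $r$ we have $Q_{rj}=0$, and hence
$$\langle c_r,c_j\rangle=\eta^2\big((80/81)^2+O(\mu^2)\big).$$
Proposition 2.4 with $k=2$ gives the lower bound $c\,R^{-1}(1.04\,\Gamma)^{R-J-4}$, where $c>0$ depends only on $\tau$. This exceeds $\Gamma^R$ for large $R$, proving part 2.

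The right side of (2.2) is the absolute value of a linear functional of $\mathcal N$. The proof of part 2 shows that this functional has norm at least $\Gamma^R$. A standard normal variable lies in $(-t,t)$ with probability at most $t$, which proves part 3. ∎

The run can always be completed. After dividing the first hub by $9$, the matrix $C$ has condition number below $2$. Given an index set $I$ with $|I|\ge2$ and $i\in I$, let $\{c_r^*\}_{r\in I}$ be the dual basis of these rescaled columns within their span. The plane spanned by $c_i^*$ and $\sum_{r\ne i}c_r^*$ has just two distinct eigenvalues, at chordal distance greater than $1/2$.

## 4. Exponential growth with every choice of slices

One might hope to avoid Theorem 3.1 by choosing the planes more carefully. For a fixed threshold this is impossible in general.

**Theorem 4.1.** *For each $\tau\in(0,1)$ there is $c>0$ with the following property. For all large even $R$ there are $\mathcal T=[\![A,\mathrm{Id},C]\!]\in\mathbb R^{R\times R\times3}$ and $\mathcal N$ with $\|\mathcal N\|_F=1$ such that:*

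1. *$\kappa(A)\le10$, and the columns of $C$ have norms in $[1,2]$ and pairwise chordal distances at least $cR^{-2}$.*
2. *For some $\sigma>0$ and all small $\varepsilon\ge0$, GESD with threshold $\tau$ has a complete run on $\mathcal T+\varepsilon\mathcal N$ with $\sigma$-regular pencils.*
3. *For every $\sigma>0$ and all sufficiently small $\varepsilon>0$, every run with threshold $\tau$ and $\sigma$-regular pencils satisfies $\mathrm{err}\ge2^{cR}\varepsilon$.*

In part 3 the planes may depend on the true factors and on the noise in any way. The factor $2^{cR}$ does not depend on $\sigma$.

The proof is geometric. The columns of $C$ represent points in a plane. Choosing a pencil amounts to choosing a viewpoint, and the eigenvalues are the directions in which the points are seen. We place the points on a serrated spiral. The only viewpoints that see two wide gaps will lie at its outer end, and each of them that removes a link has $\rho_t\ge2-o(1)$.

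### 4.1. The construction

Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathrm{dir}(\xi)\in\mathbb R/\pi\mathbb Z$ be the direction of $\xi\ne0$. For a new small parameter $\mu>0$, let $\gamma(t)=e^{(\mu+\mathrm i)t}$. For real $s\ne t$ with $|s-t|<2\pi$, the identity
$$\gamma(t)-\gamma(s)=2\gamma\big(\tfrac{s+t}2\big)\sinh\big((\mu+\mathrm i)\tfrac{t-s}2\big)$$
shows that this chord has direction
$$\phi_t(s)=\frac{s+t+\pi}2-H(|t-s|),\qquad\text{where } H(2x)=\arctan(\tanh(\mu x)\cot x).$$
With $H(0)=\arctan\mu$, the value $\phi_t(t)$ is the tangent direction. The function $H$ is strictly decreasing on $[0,2\pi)$, because the derivative of $\tanh(\mu x)\cot x$ has the sign of $\mu\sin2x-\sinh2\mu x<0$.

As $\mu\to0$, the function $H$ tends to zero in $C^1[0,2\pi-2\theta]$. We can therefore fix $\mu$ so that $H'>-\frac12$ on this interval and some $\Lambda\in(0,2\pi-2\theta)$ satisfies
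$$\Lambda/2-H(0)+H(\Lambda)=\pi-2\theta.$$
This has two consequences.

**(V1)** *Seen from $\gamma(t)$ with $0\le t<\Lambda$, the directions of $\gamma[0,\Lambda]$, including the tangent, cover an arc longer than $\pi-2\theta$.* Indeed,
$$\phi_t(\Lambda)-\phi_t(0)=\Lambda/2-H(\Lambda-t)+H(t)$$
is strictly decreasing in $t$ and equals $\pi-2\theta$ at $t=\Lambda$.

**(V2)** *Let $0<\Lambda'\le\Lambda$, and measure directions from the tangent at $\gamma(\Lambda')$. Seen from that point, $\gamma[0,\Lambda']$ covers exactly an arc $[\psi,\pi]$, with $\gamma(0)$ in direction $\psi$. Here $\psi=2\theta$ if $\Lambda'=\Lambda$, and $\psi>2\theta$ otherwise.* Indeed, $H'>-\frac12$ makes both $s\mapsto\phi_{\Lambda'}(s)$ and $\Lambda'\mapsto\Lambda'/2+H(\Lambda')$ strictly increasing.

Put $\zeta=\frac14\min(\tan\theta,\cot\theta)$ and $h=(1-\delta)\Lambda/R$, where $\delta\in(0,\frac12)$ is fixed in Lemma 4.2. For $1\le r\le R$ define
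$$\omega_r=\begin{cases}r&r\text{ even},\\ r-\mathrm i\zeta&r\text{ odd},\end{cases}\qquad\xi_r=\gamma(h\omega_r),\qquad c_r=(\xi_r/R,\ 1)\in\mathbb R^3.$$
The links are the even indices, $i_t=2t$. We call the odd indices **guards**, take $j=1$, and define $A$ and $\mathcal N$ by (2.3) and (2.4). The map $\gamma$ is bi-Lipschitz on a complex neighborhood of $[0,\Lambda]$. This gives part 1 of the theorem.

We use two approximations as $R\to\infty$. First, consider the plane with normal $(p/R,1)$, where the **viewpoint** $p\in\mathbb C$ stays bounded. Modulo this normal, $c_r$ equals $((\xi_r-p)/R,0)$. The projection from $\mathbb C\times\{0\}$ to the plane is an isometry up to $O(R^{-2})$. So the angles between eigenvalues are the angles between the directions $\mathrm{dir}(\xi_r-p)$, up to a uniform $o(1)$.

Second, if $p=\gamma(h\omega)$ and both $h\omega$ and $hr$ tend to $\Lambda'$, then
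$$\xi_r-p=h(\omega_r-\omega)\,\big(\gamma'(\Lambda')+o(1)\big).\tag{4.1}$$

### 4.2. The splits are forced

**Lemma 4.2.** *There is $\delta\in(0,\frac12)$ such that the following holds for all large even $R$. Let $m\in[(1-\delta)R,R]$ be even, and let $I$ consist of $1,\dots,m$ and any set of further guards. Let $P$ project orthogonally onto a plane, with $Pc_r\ne0$ for $r\in I$. Suppose that $I=I'\sqcup I''$, where $1\in I'$ and the eigenvalues of the two parts have chordal distance at least $\tau$. Then:*

1. *$I''$ contains no index smaller than $m$.*
2. *If $m\in I''$ and $m<R$, then $\langle w,c_{m+2}\rangle/\langle w,c_m\rangle\ge15/8$, where $w$ is a unit vector in the plane orthogonal to $c_1$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\delta\to0$ and $R\to\infty$, and so $hm\to\Lambda$. We pass to subsequences freely. If part 1 fails, pick $k\in I''$ with $k<m$. If only part 2 fails, put $k=m$.

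*Step 1: the viewpoint tends to the outer end.* If $R\|Pe_3\|\to\infty$, all eigenvalues approach one another, which is impossible. So the plane has a bounded viewpoint $p$, and we may assume $p\to p_\infty$.

Suppose $p_\infty\notin\gamma[0,\Lambda]$. The points with consecutive indices in $I$ are at distance $o(1)$, so their directions from $p$ differ by $o(1)$. This contradicts the partition. Hence $p_\infty=\gamma(t)$ for some $t\in[0,\Lambda]$.

Move around the circle of directions from $\mathrm{dir}(\xi_1-p)$ to $\mathrm{dir}(\xi_k-p)$. Each of the two routes crosses an empty arc of length at least $\theta-o(1)$. In the limit we obtain two disjoint open arcs $G_1,G_2$ of length at least $\theta$, with the property that
$$\text{no limit of directions }\mathrm{dir}(\xi_r-p)\text{ with }r\le m\text{ lies in }G_1\cup G_2.\tag{4.2}$$
By (V1), $t=\Lambda$. Measure directions from the tangent at $\gamma(\Lambda)$. By (V2), the two arcs are $(0,\theta)$ and $(\theta,2\theta)$, and $\mathrm{dir}(\xi_1-p)\to2\theta$. The empty arcs separate $k$ from $1$, so $\mathrm{dir}(\xi_k-p)\to\theta$. By (V2) again, this forces $hk\to\Lambda$.

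*Step 2: the viewpoint is within boundedly many spacings of $\xi_k$.* Write $p=\gamma(h\omega)$ with $h\omega\to\Lambda$, and put $D=|\omega_k-\omega|$. Then $hD\to0$, and (4.1) gives $\mathrm{dir}(\omega_k-\omega)\to\theta$.

Suppose $D\to\infty$. Fix a small $\beta>0$ and take $r=k-2\lfloor\beta D\rfloor$. Then $hr\to\Lambda$ and
$$(\omega_r-\omega)/D\to\pm e^{\mathrm i\theta}-2\beta.$$
The direction of this limit is close to $\theta$ but different from it, contradicting (4.2). Thus we may assume $\omega_k-\omega\to be^{\mathrm i\theta}$ for some real $b$.

*Step 3: $k=m$.* We may fix the parity of $k$. For each integer $u$, the difference $\omega_{k+u}-\omega$ tends to
$$y_u=u+be^{\mathrm i\theta}+\begin{cases}0&u\text{ even},\\-\mathrm i\zeta&u\text{ odd and }k\text{ a link},\\+\mathrm i\zeta&u\text{ odd and }k\text{ a guard}.\end{cases}$$
If $\operatorname{Im}y_u<0$ for one parity of $u$, then very negative $u$ of that parity give directions in $(0,\theta)$, contrary to (4.1) and (4.2). Therefore $b\ge0$, and $b>0$ if $k$ is a link.

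If $k<m$ is a guard, then $k+1\le m$. The vector $y_1=1+\mathrm i\zeta+be^{\mathrm i\theta}$ has direction in $(0,\theta)$, because $0<\zeta<\tan\theta$. If $k<m$ is a link, then $k+2\le m$, and $y_2=2+be^{\mathrm i\theta}$ has direction in $(0,\theta)$. Both cases contradict (4.2). So $k=m$, and it is part 2 that fails.

*Step 4: the ratio.* Since $b>0$, the argument of $y_{-2}=-2+be^{\mathrm i\theta}$ lies in $(\theta,\pi)$. By (4.2) it lies in $[2\theta,\pi)$. Consider the real linear function $F(y)=\operatorname{Im}(e^{2\mathrm i\theta}\bar y)$, which vanishes in direction $2\theta$. We have $F(y_0)=b\sin\theta>0$ and $F(y_{-2})\le0$. Hence
$$F(y_2)=2F(y_0)-F(y_{-2})\ge2F(y_0).$$
The nonzero affine function $\xi\mapsto\langle w,(\xi/R,1)\rangle$ vanishes on the line through $p$ and $\xi_1$, whose direction tends to $2\theta$. By (4.1),
$$\frac{\langle w,c_{m+2}\rangle}{\langle w,c_m\rangle}\to\frac{F(y_2)}{F(y_0)}\ge2.$$
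This contradicts the failure of part 2. ∎

Fix $\delta$ as in Lemma 4.2. We next check that GESD never runs out of admissible planes.

**Lemma 4.3.** *For large even $R$ and each $2\le m\le R$, there is a plane in which eigenvalue $m$ has chordal distance greater than $\tau$ from eigenvalues $1,\dots,m-1$. It satisfies $\|Pc_r\|\ge c'R^{-2}$ for $r\le m$, where $c'>0$ depends only on $\tau$.*

*Proof.* First let $m\in\{R-1,R\}$. Apply (V2) with $\Lambda'=(1-\delta)\Lambda$, and choose $\theta'$ with
$$2\theta<2\theta'\le\min(\psi,\ \theta+\pi/2).$$
Take $p=\gamma(h\omega)$, where $\omega=\omega_m-\zeta e^{\mathrm i\theta'}/\sin\theta'$. By (4.1), $\mathrm{dir}(\xi_m-p)\to\theta'$.

For $r<m$, the number $\omega_r-\omega$ has real part at most $-\frac12$ and imaginary part in $[0,2\zeta]$. Since $4\zeta\le\cot\theta$, its argument lies in $[\theta+\pi/2,\pi]\subset[2\theta',\pi]$. So every limit of directions $\mathrm{dir}(\xi_r-p)$ with $r<m$ lies in $[2\theta',\pi]$. This follows from (4.1) when $hr\to\Lambda'$, and from (V2) when $hr$ has a smaller limit. The required angles are therefore at least $\theta'-o(1)>\theta$.

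For smaller $m$, use $\xi_{r-2}=\gamma(-2h)\xi_r$ and multiply $p$ by the appropriate power of $\gamma(-2h)$. This similarity preserves angles and changes lengths by a bounded factor. Finally, the bi-Lipschitz property of $\gamma$ gives $|\xi_r-p|\ge c''/R$ for a constant $c''>0$, and hence the bound on $\|Pc_r\|$. ∎

### 4.3. Proof of Theorem 4.1

Part 1 was proved above. For part 2, note that every node of size at least three has $\mathfrak W=\mathbb R^3$. At the noiseless node with index set $I$, use the plane of Lemma 4.3 with $m=\max I$. It is admissible, and remains so at nearby nodes for small noise. Nodes of size two have distinct real eigenvalues by part 1. There are finitely many index sets, so part 2 follows from Lemma 2.1.

For part 3, take any sequence of runs with $\sigma$-regular pencils and $\varepsilon\to0$. By compactness, along a subsequence the recursion tree is constant and all its subspaces and planes converge. The limit pencils are regular.

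Follow the branch whose index sets contain $1$. By Lemmas 2.1 and 4.2, as long as the last remaining link $m$ satisfies $m\ge(1-\delta)R$, a step can remove only that link and guards beyond it. The resulting index set again consists of an initial segment ending in a link, together with some guards. Every step removes some index, so the links $R,R-2,\dots$ leave one at a time.

Stop at the step that removes the link $2k$, where $k=\lceil(1-\delta)R/2\rceil$. Proposition 2.4 applies with $n=R/2$ and $\rho=15/8$, since all inner products $\langle c_r,c_s\rangle$ are $1+O(R^{-2})$. For large $R$ it gives
$$\liminf\frac{\mathrm{err}}\varepsilon\ge\frac15\Big(\frac32\Big)^{\delta R/2-1}>2^{\delta R/4}.$$
Hence no sequence of runs with $\varepsilon\to0$ can violate part 3 if $c\le\delta/4$. ∎

## 5. Orthogonal vs. two-sided compression

The sum in (2.1) is present because $\ell_i$ need not be orthogonal to the columns of $A$ that were removed earlier. This suggests using the classical two-sided decoupling of a pencil (see [9, 12]).

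For a given cluster, let $\mathfrak Z''$ be the generalized eigenspace of all the other eigenvalues. The **two-sided variant** of GESD replaces the child's first subspace by
$$\mathfrak U'=\{u\in\mathfrak U:\ \mathcal Y(u,\mathfrak Z'',\mathfrak P)=0\}.$$
Its output is the set of lines $\mathfrak Z$ at the leaves. These approximate the joint generalized eigenvectors, from which the factors can be recovered as in GEVD.

**Proposition 5.1.** *Consider a convergent branch with $I_d=\{j\}$ and all separations at least $\Delta$. Assume $\|\mathcal N\|_F=1$ and $\|c_r\|\le M$ for all $r$. Let $x=(x_i)_{i\ne j}$ be the first order error of the computed eigenvector, as in Lemma 2.2. For GESD,*
$$\|x\|\le\frac{\|B^{-1}\|}{M\|A\|}\Big(1+\frac{\kappa(A)M}\Delta\Big)^d.$$
*For the two-sided variant,*
$$\|x\|\le\frac{\sqrt d\,\|A^{-1}\|\,\|B^{-1}\|}{\Delta}.$$

*Proof.* Let $X_s$ be the norm of $(x_r)_{r\notin I_s}$. The vectors $\ell_i$ of step $s$ are rows of the pseudoinverse of a column submatrix of $A$, and this pseudoinverse has norm at most $\|A^{-1}\|$. So (2.1) gives
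$$X_{s+1}\le X_s+\frac{\|A^{-1}\|}{\Delta}\big(\|B^{-1}\|+M\|A\|X_s\big).$$
The expression in parentheses therefore grows by a factor of at most $1+\kappa(A)M/\Delta$ per step. Since $X_0=0$, the first bound follows.

For the variant, the induction in Lemma 2.1 gives $\mathfrak U_s\to\mathrm{span}\{a_r^*\}_{r\in I_s}$, with the other conclusions unchanged. The proof of Lemma 2.2 then applies with $\ell_i=a_i^*$, and the sum in (2.1) vanishes. Each of the $d$ disjoint blocks of $x$ has norm at most $\|A^{-1}\|\|B^{-1}\|/\Delta$. ∎

When all parameters are polynomial in $R$, the first bound is $2^{O(R\log R)}$. In both our examples the eigenvector error $\|x\|$ is $2^{\Omega(R)}$, by the recursion in the proof of Proposition 2.4. Its exponent is thus optimal up to a logarithmic factor. The planes exhibited in Sections 3 and 4 have inverse polynomial separation. With those planes, the two-sided variant computes the joint eigenvectors of both examples with polynomial first order error.

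## 6. Conclusion

Large eigenvalue gaps at every step do not make GESD stable. With the default slices and threshold, its first order error can be $2^R$ times the noise although all factor matrices are well conditioned. With any fixed threshold, there are polynomially conditioned tensors on which every choice of uniformly regular pencils gives exponential growth. A polynomial guarantee for the whole recursion therefore needs further assumptions or a change in the algorithm. Two-sided compression is one change that stops the first order errors from compounding.

These examples are worst case constructions, and they are consistent with the good accuracy reported in [5] for random factors. We have not quantified the range of noise levels in which the first order description holds. We also leave open whether random pencils can produce superpolynomial growth when $C$ is square and well conditioned.
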